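# Minimax Regret for Stochastic Shortest Path without a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a learner remember to solve a stochastic shortest path (SSP) problem with optimal regret? When costs may be zero, the known minimax-optimal algorithms store an empirical transition function, and the best known model-free regret over $K$ episodes is of order $K^{4/5}$.

We close this gap. With $S$ states, $A$ actions and optimal values at most $B_\star$, our algorithm keeps $\tilde O(SA)$ bits and has regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^8A^3)$. Hitting times enter the regret and the memory only through logarithms, and $B_\star$ need not be known. A second algorithm attains horizon-free $\sqrt K$ regret with only $\tilde O(S)$ bits, which is optimal up to logarithms.

Both results rest on a procedure we call *level-set lifting*. It reads from visit counts a set of states whose values can safely be raised together.

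## 1 Introduction

In SSP, an agent moves through an unknown Markov decision process (MDP) and pays for each step until it arrives at a goal. Steps can be cheap or free, so an episode may be far longer than it is expensive. Accordingly, the minimax regret $\tilde\Theta(B_\star\sqrt{SAK})$ depends on the cost of the optimal policy and not on its hitting time $T_{\max}$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). We call a bound *horizon-free* if $T_{\max}$ and the smallest cost $c_{\min}$ appear in it only logarithmically, lower-order terms included.

The memory needed for such bounds is less well understood. Tarbouriech et al. (2021) obtain horizon-free minimax regret by storing $S^2A$ transition counts. Chen, Luo and Rosenberg (2022) made space complexity a main concern of policy optimization for SSP. Their policies have size $\tilde O(SA)$, but their algorithm still stores the counts, and its regret for stochastic costs is
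$$\tilde O\big(B_\star S\sqrt{AK}+T_{\max}^3(S^2AK)^{1/4}+S^4A^{2.5}T_{\max}^4\big).$$
The model-free algorithm of Chen et al. (2021) uses $\tilde O(SA)$ memory and has regret $\tilde O(B_\star\sqrt{SAK}+B_\star^5S^2A/c_{\min}^4)$. For general costs this gives $K^{4/5}$.

We show that optimal horizon-free learning does not require a model. Our results are the following.

- In Section 3, we introduce level-set lifting. It maintains a lower bound on the optimal value function with $\tilde O(S)$ memory. The number of updates it needs depends on the horizon only logarithmically.
- In Section 4, we combine it with cost shaping to get regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^8A^3)$ with $\tilde O(SA)$ bits. To our knowledge, this is the first model-free SSP algorithm that is minimax optimal for general costs, and the first that is horizon-free.
- In Section 5, we show that even a table of action values is unnecessary for horizon-free $\sqrt K$ regret. A memory of $\tilde O(S)$ bits suffices, and $\Omega(S\log A)$ bits are necessary for any sublinear regret.

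The additive term $B_\star S^8A^3$ is much larger than the $B_\star S^2A$ that Tarbouriech et al. (2021) obtain with a model and known $B_\star$. The regret of our $\tilde O(S)$-bit algorithm is not optimal in $S$ or $A$. All our results concern stochastic costs.

**Other Techniques.** We reduce minimax regret to a constant-factor guarantee. After shaping by a good lower bound on the value function, the optimal total cost is comparable to the target regret. A constant-factor approximation of the shaped problem is then enough, and its polynomial overhead affects only the additive term.

**Related Work.** Regret in SSP was first studied by Tarbouriech et al. (2020); see Xu et al. (2026) for a recent posterior sampling method. The horizon-free question goes back to Jiang and Agarwal (2018), and Zhang et al. (2021) gave a near-optimal model-based answer for finite horizons. Chen et al. (2023) show that horizon-free regret under general costs is impossible without prior knowledge. We assume a loose upper bound on $T_{\max}$.

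Following Strehl et al. (2006), we call an algorithm model-free if it uses $o(S^2A)$ memory. Such algorithms are known for finite horizons (Jin et al., 2018; Zhang et al., 2020). They now also attain optimal sample complexity in discounted and average-reward MDPs (Zurek and Chen, 2026; arXiv:2612.20059). These guarantees count steps or depend polynomially on the horizon. Liau et al. (2018) solve stochastic bandits with a constant number of words.

Several of our ingredients have earlier sources:

- potential-based shaping (Ng et al., 1999) and reference value functions (Sidford et al., 2018; Zhang et al., 2020);
- inverse-gap action frequencies (Abe and Long, 1999);
- dual ascent across cuts in network flows (Bertsekas, 1998) and logarithmic potentials (Karmarkar, 1984);
- random projection of an incidence matrix (Spielman and Srivastava, 2011).

## 2 Preliminaries

An SSP instance has a set $\mathcal S$ of $S$ states, an initial state $s_{\rm init}\in\mathcal S$, a goal $g\notin\mathcal S$, and actions $1,\dots,A$. We number steps consecutively across episodes. At step $t$ the learner is in $s_t$, plays $a_t$, and observes a cost $c_t\in[0,1]$ and a successor $s'_t\in\mathcal S\cup\{g\}$.

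The pair $(c_t,s'_t)$ is a fresh draw from an unknown distribution that depends only on $(s_t,a_t)$. We write $P_{s,a}$ for the law of the successor. If $s'_t=g$, an episode ends and $s_{t+1}=s_{\rm init}$. Otherwise $s_{t+1}=s'_t$.

**Proper Policies and Regret.** A stationary policy is proper if it reaches $g$ almost surely from every state. We assume one exists. Let $\pi^\star$ be an optimal proper policy and $V^\star$ its expected total cost. The regret is
$$R_K=\sum_t c_t-KV^\star(s_{\rm init}),$$
where the sum covers $K$ episodes. We set $R_K=\infty$ if one of them never ends.

**Memory.** We count all bits that the learner stores. Fresh random bits are available but must be stored if they are to be reused.

**Key Parameters and Notations.** Let $B_\star=\max_sV^\star(s)$, assumed to be at least $1$. Let $T_{\max}\ge B_\star$ be the largest expected time for $\pi^\star$ to reach $g$. The learner knows $S$, $A$, $K$, a confidence level $\delta\in(0,1)$, and a power of two $\epsilon\le1/(KT_{\max})$. Powers of two may have negative exponents. Set
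$$\iota=\left\lceil C_0\ln\frac{2SAK}{\epsilon\delta}\right\rceil$$
for a large absolute constant $C_0$. The notation $\tilde O$ hides powers of $\iota$. We write $\mathbb E_t$ and $\mathrm{Var}_t$ for conditioning on the history up to and including $a_t$.

Our algorithms use the rounded costs $\tilde c_t=\epsilon\max\{1,\lceil c_t/\epsilon\rceil\}$, with mean $\tilde c(s_t,a_t)$. They satisfy $\tilde c_t\in[\epsilon,1]$ and $c_t\le\tilde c_t\le c_t+\epsilon$.

**Estimates and Slacks.** An *estimate* is a function $v:\mathcal S\cup\{g\}\to[0,\infty)$ with $v(g)=0$. Its *slack* for a cost function $\ell\ge0$ is
$$z(s,a)=\ell(s,a)+P_{s,a}v-v(s).$$
We call $v$ *$\ell$-feasible* if $z\ge0$. We use three facts.

First, over any block of consecutive steps in which $k$ episodes end, telescoping gives
$$\Big|\sum_t\big(v(s'_t)-v(s_t)\big)+k\,v(s_{\rm init})\Big|\le\|v\|_\infty. \tag{1}$$

Second, summing slacks along $\pi^\star$ shows that every $\tilde c$-feasible estimate satisfies
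$$v(s)\le V^\star(s)+\epsilon T_{\max}\le V^\star(s)+1/K\le2B_\star. \tag{2}$$

Third, the pointwise supremum of all $\ell$-feasible estimates bounded by $\beta$ is itself $\ell$-feasible. We denote it by $v^{\ell,\beta}$.

## 3 Level-Set Lifting and Algorithm Template

Consider a cluster of states in which the agent spends about $T$ steps per episode, paying about $1/T$ per step. An update at a single state can raise a feasible estimate by only about $1/T$. Order $T$ passes are then needed, and a learner without a model needs new samples for each one. Raising the whole cluster at once avoids this, because only transitions across its boundary affect the slacks. The difficulty is to find such a set without storing the transitions.

We let each action keep playing until its temporal-difference errors add up to a fixed budget, and then move to the next action. Each action is thus played in inverse proportion to its slack. We then raise the states that have cycled through their actions most often.

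> **Algorithm 1: Lift$(q,\beta_0)$**, for $q,\beta_0\ge1$.
>
> Set $F_0=40000S^3\iota$, $m=2000F_0+512q\iota$, $r=24\iota$ and $v\equiv0$. Repeat the following *round*.
>
> 1. Let the *scale* $\beta$ be the least power of two with $\beta\ge\beta_0+\|v\|_\infty$, and let $b=m\beta$. For all $s$, set $n(s)=y(s)=0$ and $Y(s)=0\in\mathbb Z^r$.
> 2. At each step $t$:
>    - Play $a_t=1+(n(s_t)\bmod A)$, and receive an input cost $\ell_t$ and the successor $s'_t$.
>    - Add $d_t=\ell_t+v(s'_t)-v(s_t)$ to $y(s_t)$. If $y(s_t)\ge b$, the action's *turn* ends: set $y(s_t)=0$ and increment $n(s_t)$.
>    - Draw $\xi_t$ uniformly from $\{\pm1\}^r$. Add it to $Y(s_t)$ and, if $s'_t\ne g$, subtract it from $Y(s'_t)$.
> 3. End the round when some $n(s)$ reaches $2SA$ (a *full* round), when its input costs total at least $qb$ (a *long* round), or when the caller interrupts.
> 4. If the round is full, perform a *lift*:
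>    - Let $h(s)=\lfloor n(s)/A\rfloor$, and let $\theta$ be the least element of $\{S,\dots,2S-1\}$ that is not a value of $h$.
>    - Let $U=\{s\in\mathcal S:h(s)>\theta\}$ and $\hat X=\frac1r\|\sum_{s\in U}Y(s)\|_2^2$.
>    - Increase $v$ on $U$ by $\Delta$, the largest power of two not exceeding $b/(200(\hat X+F_0))$.

In a full round one state has $h(s)=2S$. Hence $\theta$ exists and $U$ is nonempty.

**Admissible In pu ts.** We require $\ell_t\in[0,\beta_0]$ and $\mathbb E_t\ell_t=\ell(s_t,a_t)$, where the function $\ell$ is determined at the start of the round. It takes values in $[\ell_{\min},\beta_0]$ for some $\ell_{\min}\in(0,1]$, and may increase between rounds. Input costs and interruptions must not depend on the current round's signs $\xi_t$.

**Other Notations.** Within a round, $z$ is the slack of $v$ for $\ell$, $N(s,a)$ is the number of plays of $(s,a)$, and $k$ is the number of episodes that end.

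In a full round, let $F$ count the *exits*, that is, steps with $s_t\in U$ and $s'_t\notin U$. Let $E$ count the *entries*, with $s_t\notin U$ and $s'_t\in U$. Let $k_U=k$ if $s_{\rm init}\in U$, and $k_U=0$ otherwise. The trajectory alternately leaves and re-enters $U$, so
$$|F-E-k_U|\le1. \tag{3}$$
Finally, let $\gamma=1/(200S)$ and, with $g\in U^c$, define
$$\bar F=\sum_{s\in U,\,a}N(s,a)P_{s,a}(U^c),\qquad \bar E=\sum_{s\notin U,\,a}N(s,a)P_{s,a}(U).$$

The lemmas of this section hold on a single *good event* of probability at least $1-\delta$, described in Appendix A. Lemmas 1 and 3 are proved in Appendix B.

**Lemma 1.** *Every full round that starts with $z>0$ satisfies:*

*(a) $\big(h(s)-\frac14\big)b\le N(s,a)z(s,a)\le\big(h(s)+\frac32\big)b$ for all $(s,a)$;*

*(b) $|F-\bar F|\le\gamma(\bar F+F_0)$ and $|E-\bar E|\le\gamma(\bar E+F_0)$;*

*(c) $F/2\le\hat X\le3F+2$.*

A lift reduces slacks inside $U$ and increases those outside. By (3), the flows into and out of $U$ are nearly equal. By (a) and the missing level $\theta$, a unit of inflow has a larger relative effect than a unit of outflow. The barrier
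$$\Phi=\sum_{s,a}\ln z(s,a)$$
therefore increases, up to a correction for restarts.

**Lemma 2.** *Consider a lift that starts with $z>0$, and let $\chi=\Delta k_U/(Sb)$. Then $\chi\le1/S$, the new slacks $z'$ are positive, and the new barrier satisfies $\Phi'\ge\Phi-1$. If the lift leaves the scale unchanged, then*
$$\Phi'-\Phi+\chi\ge10^{-6}S^{-2}.$$

*Proof.* Parts (b) and (c) of Lemma 1 give
$$\bar F\le\frac{2\hat X+\gamma F_0}{1-\gamma}\le3(\hat X+F_0),\qquad \hat X+F_0\le5\max\{\bar F,F_0\}.$$
Consequently,
$$\Delta\bar F\le\frac{3b}{200},\qquad \Delta\ge\frac{b}{2000\max\{\bar F,F_0\}}. \tag{4}$$
Also $k_U\le F+1\le2\hat X+1$, so $\Delta k_U\le b$ and $\chi\le1/S$.

Next apply Lemma 1(a). For $s\in U$ we have $h(s)\ge\theta+1$, and
$$\frac{z'(s,a)}{z(s,a)}=1-\frac{\Delta P_{s,a}(U^c)}{z(s,a)}\ge1-\frac{\Delta N(s,a)P_{s,a}(U^c)}{(\theta+\frac34)b}.$$
For $s\notin U$ we have $h(s)\le\theta-1$, and
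$$\frac{z'(s,a)}{z(s,a)}=1+\frac{\Delta P_{s,a}(U)}{z(s,a)}\ge1+\frac{\Delta N(s,a)P_{s,a}(U)}{(\theta+\frac12)b}.$$
The terms subtracted in the first bound sum to $\rho=\Delta\bar F/((\theta+\frac34)b)$, and $\rho\le1/(64S)$ by (4). Hence $z'>0$ and $e^{\Phi'-\Phi}\ge1-\rho\ge e^{-1}$. Multiplying all the bounds, and using $e^\chi\ge1+\chi$ and $\theta\ge S$, gives
$$e^{\Phi'-\Phi+\chi}\ge(1-\rho)\left(1+\frac{\Delta(\bar E+k_U)}{(\theta+\frac12)b}\right). \tag{5}$$

If $\bar F<F_0$, then (4) gives $\Delta\ge\beta$, and the scale increases. So suppose $\bar F\ge F_0$. Then $\rho\ge1/(4000S)$ by (4). By (3), Lemma 1(b) and $1\le\gamma\bar F$,
$$(1-2\gamma)\bar F\le F\le E+k_U+1\le(1+\gamma)(\bar E+k_U)+2\gamma\bar F.$$
Thus $\bar E+k_U\ge(1-5\gamma)\bar F=(1-\frac1{40S})\bar F$.

Since $(\theta+\frac34)/(\theta+\frac12)\ge1+\frac1{8S}$, the right side of (5) is at least
$$(1-\rho)\Big(1+\big(1+\tfrac1{16S}\big)\rho\Big)\ge1+\rho\Big(\frac1{16S}-2\rho\Big)\ge1+\frac1{128000S^2}.$$
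Taking logarithms completes the proof. ∎

The range of $\Phi$ is only logarithmic in $1/\ell_{\min}$, so there can be only few lifts.

**Lemma 3.** *Run Lift on admissible inputs. Then $v$ is nondecreasing and always $\ell$-feasible. At any moment, suppose that $k_{\rm tot}\le K$ episodes have ended, and that there have been $J$ lifts and $I$ interruptions. With $v$ and $\beta$ denoting the current estimate and scale,*
$$\sum_t\ell_t-k_{\rm tot}\,v(s_{\rm init})\le\frac{4S^2A}{q}\sum_t\ell_t+4S^2Am\beta\,(J+I+1). \tag{6}$$
*Moreover, with $\Lambda=\ln(4K\beta/\ell_{\min})$, we have $J=O((S^3A+Sq)\Lambda^2)$. If $\ell$ never changes, then $J=O(S^3A\Lambda^2)$ for every $q$.*

## 4 Algorithm and Results for $\tilde O(SA)$ Memory

With $q=8S^2A$, inequality (6) bounds the total cost by $2k_{\rm tot}v(s_{\rm init})$ plus an additive term. We now turn this factor of two into minimax regret.

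**Algorithm.** We work in epochs $e=1,2,\dots$, each with a fixed reference estimate $V_e$, starting from $V_1=0$. Let $\beta_e$ be the least power of two with $\beta_e\ge1+\|V_e\|_\infty$. Each epoch starts with empty statistics and proceeds as follows.

- **Shaped costs.** Each step yields a sample $x_t=\tilde c_t+V_e(s'_t)-V_e(s_t)$ for the pair $(s_t,a_t)$. For every pair, store the count, sum and sum of squares of its samples.
- **Optimistic cost estimator.** Initialize $\ell(s,a)=2^{1-e}\epsilon$ and $w(s,a)=\beta_e$. Suppose a pair's count reaches a power of two $n$, with empirical mean $\bar x$ and empirical variance $\hat\sigma^2$. Set $w(s,a)$ to the least power of two that is at least $\sqrt{2\hat\sigma^2\iota/n}+3\beta_e\iota/n$. Then replace $\ell(s,a)$ by $\max\{\ell(s,a),\bar x-w(s,a)\}$.
- **Actions.** A fresh copy of Lift$(8S^2A,\beta_e)$ chooses the actions and receives $\ell_t=\ell(s_t,a_t)$. It processes each step, including any lift, before $\ell$ is updated. Each update of $\ell$ interrupts the current round.
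- **Reference update.** Over the epoch, let $G=\sum_t\ell_t$ and $W=\sum_t2w(s_t,a_t)$, using the widths in force before each step. Let $k$ count the episodes that end in the epoch. As soon as
$$4k\,v(s_{\rm init})\ge G+W+\beta_e\iota, \tag{7}$$
set $V_{e+1}=V_e+v/2$ and start the next epoch.

**Theorem 4.** *With probability at least $1-\delta$, this algorithm uses $\tilde O(SA)$ bits and achieves*
$$R_K=\tilde O\big(B_\star\sqrt{SAK}+B_\star S^8A^3\big).$$

The proof is in Appendix C. The leading term matches the $\Omega(B_\star\sqrt{SAK})$ lower bound of Rosenberg et al. (2020), which holds with unlimited memory.

The algorithm has no planning step. It takes $\tilde O(1)$ time per step, $\tilde O(S)$ per round and $\tilde O(SA)$ per epoch. Its additive term is linear in $B_\star$ although $B_\star$ is unknown. The corresponding term of Tarbouriech et al. (2021) is $B_\star^3S^3A$.

**Analysis highlights.** Until (7) holds, Lemma 3 bounds $G$ by $W$ plus an additive term. The regret of an epoch is therefore governed by $W$, a sum of Bernstein widths for one fixed reference. This gives $B_\star\sqrt{SAK}$.

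When (7) does hold, either the scale $\beta_e$ increases or the reference closes a constant fraction of its remaining gap at $s_{\rm init}$. So there are only $\tilde O(1)$ epochs.

## 5 Algorithm and Results for $\tilde O(S)$ Memory

Lift stores nothing that is indexed by actions. Using it directly gives a learner whose memory is about the size of one deterministic policy.

**Algorithm.** Run Lift$(q,1)$ with $\ell_t=\tilde c_t$, no interruptions, and $q=8S^2A+\lceil\sqrt{K/(S^3A)}\,\rceil$.

**Theorem 5.** *With probability at least $1-\delta$, this algorithm uses $\tilde O(S)$ bits and achieves*
$$R_K=\tilde O\big(B_\star S^{3.5}A^{1.5}\sqrt K+B_\star S^8A^3\big).$$

The memory cannot be reduced by more than logarithmic factors.

**Proposition 6.** *Let $S,A\ge2$. For every learner with at most $\frac{S-1}6\log_2A-1$ bits of memory, there is an instance with $B_\star=1$ and episodes of length two on which $\mathbb E[R_K]\ge K/8$.*

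Both statements are proved in Appendix D.

## 6 Conclusion

A memory the size of an action-value table suffices for horizon-free minimax regret in SSP. A memory the size of a policy suffices for horizon-free $\sqrt K$ regret. We leave open whether the additive term can be reduced to $B_\star SA$, whether the minimax rate is attainable with $\tilde O(S)$ bits, and whether lifting extends to adversarial costs.

## A Preliminary for Appendix

**The Good Event.** For the analysis, stop the interaction after $K$ episodes or $t_{\max}=\lfloor e^{\iota/4}\rfloor$ steps, whichever comes first.

At the start of each round or epoch we invoke $O(SA\iota)$ concentration statements, each failing with conditional probability $O(e^{-\iota})$. Their hypotheses, such as feasibility, are determined by the history at that moment. We invoke each statement only when its hypotheses hold.

The good event is that none of these statements fails. A union bound over starting times bounds its complement by $O(SA\iota e^{-3\iota/4})\le\delta$, for $C_0$ large enough.

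**Termination.** For both algorithms we will bound the total rounded cost of the stopped run by $\iota^{O(1)}(2SAK/\epsilon)^{O(1)}$, using $B_\star\le1/\epsilon$. The constants do not depend on $C_0$. Each step has rounded cost at least $\epsilon$, so for large $C_0$ the run has fewer than $t_{\max}$ steps. Hence all $K$ episodes end on the good event.

**Lemma 7.** *Let $f$ be an estimate bounded by $\beta$, with $f$ and $\beta$ determined at the start of a block of consecutive steps that ends at a stopping time. Let $u_t\ge0$ be costs such that $Z_t=u_t+f(s'_t)$ satisfies $Z_t\le\beta$ and $\mathbb E_tZ_t\ge f(s_t)$ during the block. With probability at least $1-2e^{-\iota}$, every initial segment of the block satisfies*
$$\sum_t\mathrm{Var}_t(Z_t)\le4\beta\sum_tu_t+18\beta^2\iota,\qquad k f(s_{\rm init})\le2\sum_tu_t+10\beta\iota,$$
*where $k$ is the number of episodes that end in the segment.*

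*Proof.* Write $\mathbb V=\sum_t\mathrm{Var}_t(Z_t)$. Since $\mathbb E_tZ_t\ge f(s_t)\ge0$,
$$\mathbb V\le\sum_t\big(\mathbb E_tZ_t^2-Z_t^2\big)+\sum_t\big(Z_t^2-f(s_t)^2\big).$$
We have $\mathrm{Var}_t(Z_t^2)\le4\beta^2\mathrm{Var}_t(Z_t)$. Lemma 8 with $\lambda=1/(8\beta^2)$ therefore bounds the first sum by $\mathbb V/2+8\beta^2\iota$.

Also $Z_t^2\le f(s'_t)^2+2\beta u_t$. Applying (1) to $f^2$ bounds the second sum by $2\beta\sum_tu_t+\beta^2$. Rearranging proves the first claim.

For the second claim, use (1) and Lemma 8 with $\lambda=1/(4\beta)$:
$$kf(s_{\rm init})\le\beta+\sum_tu_t+\sum_t(\mathbb E_tZ_t-Z_t)\le\beta+\sum_tu_t+\frac{\mathbb V}{4\beta}+4\beta\iota.$$
Now substitute the first claim. ∎

## B Omitted Details for Section 3

### B.1 Proof of Lemma 1

**(a)** The input costs of a round total at most $qb+\beta$. Apply Lemma 7 with $f=v$ and $u_t=\ell_t$. By the choice of $m$,
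$$\sum_t\mathrm{Var}_t(d_t)\le4q\beta b+22\beta^2\iota\le\frac{b^2}{64\iota}.$$
We have $\mathbb E_td_t=z(s_t,a_t)$ and $|d_t-\mathbb E_td_t|\le\beta$. Apply Lemma 8, with both signs and $\lambda=8\iota/b\le1/\beta$, to the plays of each pair. At every moment of the round, the sum of $d_t$ over the plays of $(s,a)$ is then within $b/4$ of their number times $z(s,a)$.

Action $a$ has finished at least $h(s)$ turns at $s$, each contributing at least $b$. If $h(s)\ge1$, evaluating the deviation bound at the end of its $h(s)$-th turn gives the lower bound, because $z>0$. If $h(s)=0$, the lower bound is trivial.

The action has begun at most $h(s)+1$ turns, each contributing less than $b+\beta$. Since $(2S+1)\beta\le b/4$, the upper bound follows.

**(b)** Fix any subset of $\mathcal S$. The conditional variance of an exit or entry indicator is at most its conditional mean. Apply Lemma 8 with both signs, $\lambda=\gamma$ and $x=S\iota$. Since $S\iota/\gamma=\gamma F_0$, this gives the claimed inequalities for the fixed subset. A union bound over all subsets has failure probability $4\cdot2^Se^{-S\iota}=O(e^{-\iota})$.

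**(c)** We have
$$\sum_{s\in U}Y(s)=\sum_t\xi_t\big(\mathbb I\{s_t\in U\}-\mathbb I\{s'_t\in U\}\big).$$
The signs affect neither the round's trajectory nor $U$. Conditioning on these and applying Lemma 10 gives $\frac12(E+F)\le\hat X\le\frac32(E+F)$. Finally, $E\le F+1$ by (3). ∎

### B.2 Proof of Lemma 3

The initial slacks are at least $\ell_{\min}$. Lifts keep them positive by Lemma 2, and increases of $\ell$ only raise them. So $v$ is always feasible, and it is nondecreasing by construction.

**The cost bound.** A round has at most $SA(2S+1)$ turns. By (1),
$$\sum_t\ell_t-k\,v(s_{\rm init})\le\sum_td_t+\beta\le SA(2S+1)(b+\beta)+\beta\le4S^2Ab$$
within the round. In a long round, the right side is at most $4S^2A/q$ times the round's input cost. There are at most $J+I+1$ other rounds. Since $v$ and $\beta$ are nondecreasing, summing over rounds proves (6).

**The number of lifts.** At most $\log_2\beta$ lifts change the scale. Call the others *regular*. The barrier starts at no less than $SA\ln\ell_{\min}$, never exceeds $SA\ln\beta$, and does not decrease when $\ell$ increases. Lemma 2 therefore gives
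$$J=O\Big(S^3A\Lambda+S^2\sum_{\text{regular lifts}}\chi\Big). \tag{8}$$
Only lifts with $s_{\rm init}\in U$ contribute to the sum, and each of them raises $v(s_{\rm init})$ by $\Delta$. In the rest of the proof, $v$, $\beta$, $b$ and $k$ refer to the round that precedes such a lift.

*General inputs.* Let $p=v(s_{\rm init})+1/K$. Lemma 7 with $f=v$, together with $k\le K$, gives
$$kp\le2(qb+\beta)+10\beta\iota+1\le3qb.$$
Using also $\chi\le1/S$, we obtain
$$\chi\le\frac{3q}S\min\Big\{1,\frac\Delta p\Big\}\le\frac{6q}S\ln\frac{p+\Delta}p.$$
These terms telescope to $O(q\Lambda/S)$. Substituting into (8) proves the first bound on $J$.

*Fixed $\ell$.* Let $f=v^{\ell,\beta}-v$, which takes values in $[0,\beta]$. Feasibility of $v^{\ell,\beta}$ means that $f(s)\le z(s,a)+P_{s,a}f$ for all pairs.

Apply Lemma 7 with $u_t=z(s_t,a_t)$ and range $2\beta$, and then Lemma 1(a). For $p=f(s_{\rm init})+1/K$ this gives
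$$kp\le2SA\big(2S+\tfrac32\big)b+20\beta\iota+1\le8S^2Ab.$$
After a regular lift, the estimate is still feasible and bounded by $\beta$. Hence $p-\Delta\ge1/K$, and
$$\chi\le8SA\,\frac\Delta p\le8SA\ln\frac p{p-\Delta}.$$
At each scale these terms telescope to $O(SA\Lambda)$. There are $O(\Lambda)$ scales, so (8) gives $J=O(S^3A\Lambda^2)$. ∎

## C Omitted Details for Section 4

### Proof of Theorem 4

Let $z_e$ be the slack of $V_e$ for $\tilde c$, so that $\mathbb E_tx_t=z_e(s_t,a_t)$ in epoch $e$. Write $G_e$, $W_e$, $k_e$ and $v_e$ for the final values in the epoch. Let $C_e$ be its total rounded cost.

**Step 1: feasibility.** We show by induction that $z_e\ge2^{1-e}\epsilon$. This holds for $e=1$.

Suppose it holds for $e$. Given the history at the start of the epoch, the samples of each pair form an initial segment of an i.i.d. sequence. They lie in an interval of length $\beta_e$. Lemma 9, applied at each power of two, shows that throughout the epoch
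$$\ell\le z_e\le\ell+2w. \tag{9}$$
The inputs to Lift are admissible, with $\ell_{\min}=2^{1-e}\epsilon$.

By Lemma 3 and (9), $v$ is $z_e$-feasible. Equivalently, $V_e+v$ is $\tilde c$-feasible. Since $V_{e+1}$ is the average of $V_e$ and $V_e+v_e$, we get $z_{e+1}\ge z_e/2$. This completes the induction.

By (2), both $V_e$ and $v$ are at most $2B_\star$. All scales used by the algorithm are therefore $O(B_\star)$.

**Step 2: there are $O(\iota^2)$ epochs.** The nondecreasing sequence $\beta_e$ takes $O(\iota)$ values. Consider an epoch that ends by (7) and has $\beta_{e+1}=\beta_e$.

The estimate $f_e=v^{\tilde c,\beta_e}-V_e$ is $z_e$-feasible. Apply Lemma 7 with $u_t=z_e(s_t,a_t)$ and range $2\beta_e$. By (9) and (7),
$$k_ef_e(s_{\rm init})\le2(G_e+W_e)+20\beta_e\iota\le80k_ev_e(s_{\rm init}).$$
We have $k_e\ge1$ and $f_{e+1}=f_e-v_e/2\ge0$. Hence
$$f_{e+1}(s_{\rm init})\le\big(1-\tfrac1{160}\big)f_e(s_{\rm init}).$$
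On the other hand, (7) gives $f_e(s_{\rm init})\ge v_e(s_{\rm init})/2\ge1/(8K)$. Since $f_e\le\beta_e$, each value of $\beta_e$ lasts for $O(\iota)$ epochs.

In particular, $\Lambda=O(\iota^2)$ in every call to Lift.

**Step 3: the input costs.** In each call we have $I=\tilde O(SA)$, $J=\tilde O(S^3A)$ and $m=\tilde O(S^3A)$. So (6) gives, at every moment,
$$G/2\le k\,v(s_{\rm init})+\Gamma,\qquad \Gamma=\tilde O(B_\star S^8A^3).$$
Just before the last step of an epoch, (7) does not hold. At that moment $2G<G+W+\beta_e\iota+4\Gamma$. The last step adds at most $\beta_e$ to $G$, so
$$G_e\le W_e+4\Gamma+2\beta_e\iota. \tag{10}$$

**Step 4: the widths.** Let $\sigma^2(s,a)$ be the variance of a sample of $(s,a)$ in the epoch, and let $N_e(s,a)$ be its final count. Lemma 7 with $f=V_e$ and $u_t=\tilde c_t$ gives
$$\mathbb V_e:=\sum_{s,a}N_e(s,a)\sigma^2(s,a)\le4\beta_eC_e+18\beta_e^2\iota. \tag{11}$$
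Apply Lemma 8 with $\lambda=\beta_e^{-2}$ to the squared deviations of a pair's samples from their true mean. This yields $\hat\sigma^2\le2\sigma^2+\beta_e^2\iota/n$.

For $i\ge2$, the width in force at a pair's $i$-th play was computed from at least $i/2$ samples. It is therefore $O(\sqrt{\sigma^2\iota/i}+\beta_e\iota/i)$, and this also holds for $i=1$. Summing over plays and applying Cauchy–Schwarz over pairs gives
$$W_e=\tilde O\big(\sqrt{SA\,\mathbb V_e}+SAB_\star\big)=\tilde O\big(\sqrt{SAB_\star C_e}+SAB_\star\big). \tag{12}$$

**Step 5: the regret.** By (1), we have $C_e-k_eV_e(s_{\rm init})\le\sum_tx_t+\beta_e$. Lemma 8 with $\lambda=1/(8\beta_e\sqrt K)$, together with (9) and (11), gives
$$\sum_tx_t\le G_e+W_e+\frac{C_e}{2\sqrt K}+11\beta_e\iota\sqrt K.$$
Insert (10) and (12), sum over the $O(\iota^2)$ epochs, and use (2). With $C=\sum_eC_e$, we obtain
$$C-KV^\star(s_{\rm init})\le\frac C{2\sqrt K}+\tilde O\big(\sqrt{SAB_\star C}+B_\star\sqrt K+B_\star S^8A^3\big).$$
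Solving for $C$ gives $C=\tilde O(B_\star K+B_\star S^8A^3)$, so all episodes end by Appendix A. Substituting this bound into the right side, and using $c_t\le\tilde c_t$, proves the regret bound.

**Step 6: memory.** The algorithm stores $O(SA+S\iota)$ numbers. Since $\hat X\le t_{\max}^2$, every $\Delta$ is a power of two that is at least $2^{-O(\iota)}$. The same holds for $\epsilon$ and the widths.

Empirical means are formed only when the count is a power of two, and there are $O(\iota^2)$ epochs. Every stored number is therefore a dyadic rational with $\tilde O(1)$ bits. The widths can be found by comparing squares, so no square root needs to be stored. ∎

## D Omitted Details for Section 5

### D.1 Proof of Theorem 5

Here $\ell=\tilde c$ never changes, $\ell_{\min}=\epsilon$ and $I=0$. By (2), we have $\beta=O(B_\star)$. Lemma 3 gives $J=\tilde O(S^3A)$.

Let $R'=\sum_t\tilde c_t-KV^\star(s_{\rm init})$. By (6) and (2),
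$$R'\le\frac{4S^2A}q(R'+B_\star K)+\tilde O\big(B_\star S^5A^2(S^3+q)\big).$$
Since $4S^2A/q\le1/2$, it follows that
$$R'\le\tilde O\Big(\frac{B_\star S^2AK}q+B_\star S^5A^2(S^3+q)\Big).$$
The choice of $q$ gives the stated bound. All episodes end by Appendix A, and then $R_K\le R'$.

Lift stores $O(S\iota)$ numbers. Each has $\tilde O(1)$ bits, as in Step 6 of Appendix C. ∎

### D.2 Proof of Proposition 6

Let $n=S-1$. Every action at $s_{\rm init}$ costs $1$ and leads to a uniformly random state $i\in\{1,\dots,n\}$. At state $i$, every action leads to $g$. Action $a_i^\star$ costs $0$ and the others cost $1$. Draw $a^\star$ uniformly from $\{1,\dots,A\}^n$.

Fix an episode and all of the learner's random bits. Suppose the learner has $M$ bits of memory. Each of the $2^M$ possible memory contents at the start of the episode determines an action for every state $i$.

By the Chernoff bound, a fixed action vector agrees with $a^\star$ in at least $3n/4$ places with probability at most
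$$\exp\big(-n\,\mathrm{KL}(\tfrac34\,\|\,\tfrac1A)\big)\le A^{-n/6}.$$
By assumption $2^MA^{-n/6}\le1/2$. So with probability at least $1/2$, every memory content gives a wrong action in at least a quarter of the states.

The state $i$ is drawn independently of $a^\star$ and of the memory. Each episode therefore has expected regret at least $1/8$. Summing over episodes and fixing the worst $a^\star$ completes the proof. ∎

## E Auxiliary Lemmas

**Lemma 8** (Freedman's inequality, linear form). *Let $X_t\le\beta$ be martingale differences, and let $\lambda\in(0,1/\beta]$ and $x>0$. With probability at least $1-e^{-x}$, for all $n$,*
$$\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\mathbb E_tX_t^2+\frac x\lambda.$$
*We take $x=\iota$ unless stated otherwise.*

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\big(\sum_{t\le n}(\lambda X_t-\lambda^2\mathbb E_tX_t^2)\big)$ is a nonnegative supermartingale. Apply Ville's inequality. ∎

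**Lemma 9** (Audibert et al., 2009, Theorem 1). *Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and values in an interval of length $\beta$. Let $\bar X$ be their average and $\hat\sigma^2=\frac1n\sum_i(X_i-\bar X)^2$. With probability at least $1-3e^{-\iota}$,*
$$|\bar X-\mu|\le\sqrt{2\hat\sigma^2\iota/n}+3\beta\iota/n.$$

**Lemma 10** (Achlioptas, 2003). *Let $\xi_1,\dots,\xi_n$ be independent and uniform on $\{\pm1\}^r$, and fix $u\in\mathbb R^n$. With probability at least $1-2e^{-r/24}$,*
$$\tfrac12\|u\|_2^2\le\frac1r\Big\|\sum_tu_t\xi_t\Big\|_2^2\le\tfrac32\|u\|_2^2.$$
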